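# The Best-Case Running Time of Parameter-free Sampled Fictitious Play on Branching Networks

Claude

*Autonomous unpublished manuscript*

Parameter-free Sampled Fictitious Play (SFP) is known to solve every finite deterministic dynamic programming problem eventually, because its random tie-breaking keeps it exploring. We show that the same mechanism makes it slow on every long problem that branches. Suppose that the optimal path is unique and that, for $S$ stages, each state has between $d$ and $N$ actions leading to distinct states, with $d$ and $N$ fixed. Then, whatever the network and the costs, SFP needs, with probability tending to one, at least $\exp((\kappa_d-o(1))S)$ iterations to find the optimal path if $d\ge3$, where $\kappa_d>0$ is explicit. If $d=2$, it needs at least $\exp((\frac12-o(1))\sqrt S)$. Both constants are best possible.

*Key words*: Sampled Fictitious Play, Dynamic Programming, lower bounds, travelling fronts

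## 1. Introduction

Sampled Fictitious Play treats the states of a dynamic programming (DP) problem as players with a common cost. In every iteration, each player draws an action from the history of its past best replies and then computes a best reply to the draws of the others. In the parameter-free version of Dolinskaya et al. (2014), a player that is off the drawn path is indifferent and replies at random. Those authors proved that this suffices to discover the optimal path with probability one. They left two questions open: on which problems does the algorithm perform especially well, and what is a tight bound on its rate?

One might expect a division into easy problems, where local comparisons point toward the optimum, and hard problems, where they mislead. We prove that among branching problems with boundedly many actions and a unique optimum, *no family is solved in polynomially many iterations*. We also determine the exact exponent of the best possible running time.

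The reason is that a random decision takes other players out of play, and they respond by writing further random decisions into their histories. This feedback behaves like a branching process with mean offspring $2(1-1/d)$. It is critical for two actions and supercritical for three or more, and no choice of costs suppresses it.

### 1.1. Related Work and Contributions

Fictitious play is due to Brown (1951) and Robinson (1951), and Monderer and Shapley (1996) proved its convergence in games of identical interests. Lambert et al. (2005) introduced the sampled version as an optimization heuristic. Epelman et al. (2011) obtained optimal DP policies using deliberate sampling errors and finite memory, and Dolinskaya et al. (2014) removed both devices in the deterministic case. Their paper is the closest earlier work. It bounds the discovery time from above, and we know of no published lower bound for its algorithm.

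Lower bounds for classical fictitious play rest on specially constructed games (Brandt et al. 2013, Daskalakis and Pan 2014, Panageas et al. 2023, Anagnostides et al. 2026). Bounds that hold for every objective with a unique optimum are familiar instead from evolutionary computation. Doerr et al. (2012) and Sudholt (2013) identified an easiest objective for mutation-based algorithms, and Lehre (2010) obtained exponential bounds when mutation overwhelms selection. We borrow this point of view, although SFP has no mutation rate: its noise is generated by its own past. In evolutionary game theory, Nöldeke and Samuelson (1993) studied drift at unreached nodes, and Sethi (2000) showed that single samples can destabilize strict equilibria. The constant $c_d$ below is a front speed of the kind found by Hammersley (1974), Kingman (1975) and Biggins (1976). Our use of compactly supported lower solutions follows a standard method for such fronts (Weinberger 1982).

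Under the assumptions in the abstract, we prove three results.

1. For $d\ge3$, after a burn-in period, $k$ iterations leave all but $(\log k)/c_d+o(S)$ stages nearly unlearned. In those stages no history gives any action weight above $3/d$ (Theorem 1).
2. The lower bounds stated in the abstract hold for every instance (Theorem 2).
3. A trellis on which every best reply in play is correct attains them (Theorem 3).

## 2. Parameter-Free SFP on Branching Networks

### 2.1. Notation and problem definition

We represent the DP by a staged network with additive arc costs. The source is the only node of stage 1, the target is the only node of the last stage, and arcs join consecutive stages. Every node lies on a source-to-target path. We assume that there is a unique shortest such path, $p=(p_1,p_2,\ldots)$.

The network is *$(d,N,S)$-branching* if every node in stages $1,\ldots,S$ has at least $d$ and at most $N$ outgoing arcs, with distinct heads. Later stages, in-degrees and costs are unrestricted.

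We fix $2\le d\le N$ and let $S\to\infty$. "With high probability" (w.h.p.) means with probability $1-o(1)$. All estimates are uniform over $(d,N,S)$-branching networks and their costs, and $C$ denotes a constant that may change from line to line.

Let $\theta=1-1/d$. For $d\ge3$ define

$$
\Psi(\alpha)=\log\frac{\theta(2-\alpha)}{1-\alpha},\qquad c_d=\min_{0<\alpha<1}\frac{\Psi(\alpha)}{\alpha},\qquad q_d=\frac{3d-2}{d^2},\qquad \frac1{\kappa_d}=\frac1{c_d}+\frac1{\log(1/q_d)}. \tag{1}
$$

The function $\Psi$ is strictly convex, is positive at 0 and diverges at 1. Hence the minimizer $\alpha^\star$ is unique, $\Psi'(\alpha^\star)=c_d$, and $\Psi(\alpha)>\alpha\Psi'(\alpha)$ for $\alpha<\alpha^\star$.

### 2.2. The algorithm and its blind entries

Each node other than the target keeps a list of outgoing arcs, its *history*.

**Parameter-free SFP** (Dolinskaya et al. 2014)

*Step 0: Initialization.* Start each history with one uniformly random arc. Set $k=1$.

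*Step 1: Draw.* Each node draws a uniformly random entry of its history. The draws determine a path $\pi^k=(\pi^k_1,\pi^k_2,\ldots)$ from the source, whose nodes are *in play*.

*Step 2: Best Reply.* Each node selects an arc that minimizes the cost of the resulting path when all other draws are held fixed. Ties are broken uniformly.

*Step 3: Update.* Append the replies, increase $k$ and return to Step 1.

A path is *examined* in iteration $k$ if it agrees with the draws at all of its nodes except at most one. These are the paths whose costs are compared in Step 2. Let $X$ be the first iteration in which $p$ is examined, which is when the incumbent becomes optimal. The optimal path cannot be drawn before iteration $X$.

Call a history entry *blind* if it is the initial entry or was appended while its node was out of play. We generate a run from independent random variables as follows. Node $v$ has a *tape* $U_v(1),U_v(2),\ldots$ of uniform outgoing arcs, and $U_v(j)$ is its $j$th blind entry. In iteration $k$ it draws the entry in a uniform position $I_v(k)\in\{1,\ldots,k\}$. If it is in play, it breaks ties by a fresh random ordering of its arcs.

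A node is *inspected* when it first lies on an examined path, and we read its whole tape at that moment. No other tapes are needed to compute the examined paths or the replies of nodes in play. At most $NS^2$ nodes of stages $1,\ldots,S$ are inspected per iteration.

Let $\mathcal F_k$ be generated by the positions and orderings of the iterations before $k$ and by the tapes read in those iterations. Given $\mathcal F_k$, the unread tapes are still independent and uniform, and the draws in iteration $k$ are independent across nodes. Let $m_v(k)$ be the number of blind entries of $v$ at the start of iteration $k$, and put

$$
x_{vw}(k)=\Pr(v\text{ draws }(v,w)\text{ in iteration }k\mid\mathcal F_k),\qquad r_v(k)=\Pr(v\in\pi^k\mid\mathcal F_k).
$$

For a node inspected before iteration $k$, $x_{vw}(k)$ is the frequency of $(v,w)$ in its history. For any other node the draw is conditionally uniform. We abbreviate $x_s^\star(k)=x_{p_sp_{s+1}}(k)$.

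Define the averaging operator $(Af)(k)=\frac1k\sum_{l=1}^{k-1}f(l)$. The central quantities are

$$
g_s(k)=\sum_{v\text{ in stage }s}r_v(k)\,\frac{m_v(k)}k,\qquad h_s=Ag_s .
$$

Thus $g_s(k)$ is the conditional probability that the node in play at stage $s$ draws a blind entry.

### 2.3. Algorithm Analysis: A Recursion That Does Not Involve the Costs

Let $\nu_k=\log(kS)/\sqrt k$. For nonnegative quantities attached to iteration $k$, write $f\gtrsim f'$ if $\sqrt f\ge\sqrt{f'}-C\nu_k$. This relation can be chained a bounded number of times. By Minkowski's inequality, it is preserved by nonnegative combinations of bounded total weight. For every $\eta\in(0,1]$ it implies

$$
f\ge f'-C\nu_k\sqrt{f'}\qquad\text{and}\qquad f\ge(1-\eta)f'-C\nu_k^2/\eta. \tag{2}
$$

We also use a standard martingale bound. Let $Y$ be a finite sum of adapted indicators and $Q$ the sum of their conditional means. The supermartingale $\exp(tY-(e^t-1)Q)$, with $t=\mp\eta$, gives

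$$
\Pr\big(Y\le(1-\eta)Q-z/\eta\big)\le e^{-z},\qquad \Pr\big(Y\ge(1+\eta)Q+z/\eta\big)\le e^{-z}. \tag{3}
$$

**Proposition 1.** *W.h.p., for all $k\ge1$, all $s<S$ and all arcs $(w,w')$ leaving stage $s+1$,*

$$
g_{s+1}(k)\gtrsim\theta\,\big(g_s(k)+h_s(k)-g_s(k)h_s(k)\big), \tag{4}
$$

$$
1-x_{ww'}(k)\gtrsim\theta^2h_s(k). \tag{5}
$$

*Proof.* List the nodes of the first $S$ stages in order of inspection. Given everything read before it, the tape of the $j$th node is uniform. By Hoeffding's inequality, the count of a given arc among its first $m$ entries deviates from its mean by more than $\sqrt{2m\log(jmS)}$ with probability at most $2(jmS)^{-4}$. Take a union bound over $j$, $m$ and the arcs, and note that $j\le kNS^2$ for nodes inspected before iteration $k$. W.h.p., for all $k$, all such nodes $v$, their arcs $(v,w)$ and all $m\le k$,

$$
\Big|\#\{i\le m:U_v(i)=(v,w)\}-\frac m{\deg v}\Big|\le C\sqrt{m\log(kS)}. \tag{6}
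$$

Consequently, for every $v$ in the first $S$ stages and every $w$,

$$
\Pr(v\text{ draws a blind entry not leading to }w\mid\mathcal F_k)\gtrsim\theta\,m_v(k)/k. \tag{7}
$$

For uninspected $v$ this holds without error.

For $w$ in stage $s+1$, let $\mu_w(k)$ be the conditional probability that $\pi^k$ enters $w$ through a blind entry, so that $\sum_w\mu_w=g_s$. Averaging (7) with the weights $r_v(k)$, and then over time, gives

$$
g_s-\mu_w\gtrsim\theta g_s,\qquad A(g_s-\mu_w)\gtrsim\theta h_s. \tag{8}
$$

For the second relation we used that the first holds at iteration $l$ with the smaller error $\sqrt{\log(lS)/l}$ in place of $\nu_l$, and that $\frac1k\sum_{l<k}\log(lS)/l\le\nu_k^2$.

Next we show that w.h.p., for all $k$ and all $w$ in the first $S$ stages,

$$
m_w(k)/k\gtrsim A(1-r_w)(k). \tag{9}
$$

If $w$ has never been in play, the left side equals 1. Otherwise $w=\pi_s^j$ for some $s$, where $j<k$ is its first iteration in play. Then $m_w(k)=j+Y$ and $\sum_{l<k}(1-r_w(l))\le j+Q$. Here $Y$ counts the iterations $l\in(j,k)$ with $\pi_s^l\ne\pi_s^j$, and $Q$ is the sum of their conditional probabilities. Apply (3) with $z=6\log(kS)$ to all triples $(s,j,k)$ and all $\eta\in\{1,\frac12,\ldots,\frac1k\}$. The failure probabilities sum to $o(1)$, and optimizing $\eta$ gives $Y\ge Q-C\sqrt{Qz}$. This proves (9).

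Since $1-r_w\ge g_s-\mu_w$, relations (7), (9) and (8) give (5).

To prove (4), use (9) to write

$$
g_{s+1}(k)\gtrsim\frac1k\sum_{l<k}\ \sum_{w\ne u}r_w(k)\,r_u(l),
$$

where $w$ and $u$ range over stage $s+1$. The inner sum equals

$$
\sum_ur_u(l)\,(g_s-\mu_u)(k)+\sum_w(r_w-\mu_w)(k)\,(g_s-\mu_w)(l)+\sum_{w\ne u}(r_w-\mu_w)(k)\,(r_u-\mu_u)(l). \tag{10}
$$

After averaging over $l$, (8) shows that the first term is $\gtrsim\theta g_s(k)$ and the second is $\gtrsim\theta(1-g_s(k))h_s(k)$. The third is nonnegative. □

The right side of (4) is nondecreasing in $g_s,h_s\in[0,1]$, so lower bounds can be propagated from stage to stage.

### 2.4. Algorithm Analysis: Seeding the Recursion

Relation (4) says nothing if almost no entries are blind. We therefore have to exclude the possibility that the algorithm locks onto a long stretch of path at an early time. We begin with the first iteration.

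**Proposition 2.** *Fix $\ell$ consecutive stages among the first $S$. The probability that, in iteration 1, every node in play in these stages replies with the arc it drew is at most $2^{-j}+N^{2j}/\lfloor\ell/j\rfloor$, for each $1\le j\le\ell$. In particular, it tends to 0 as $\ell\to\infty$.*

*Proof.* Let the stages be $t,\ldots,t+\ell-1$. In iteration 1 the draws are independent and uniform. The *preferred arc* of a node is the reply it would give if it were in play. Since costs are additive, it depends only on the node's tie-breaking order and on the draws in later stages.

Call a node *stable* if, following the draws from it, every node met before stage $t+\ell$ (itself included) has drawn its preferred arc. Let $z_s$ be the probability that $\pi_s^1$ is stable. These events increase with $s$, and we must bound $z_t$.

Fix $s$ with $t\le s\le t+\ell-j$. Condition on all variables outside stages $s,\ldots,s+j-1$. This determines $v=\pi_s^1$ and the set $W$ of stable nodes in stage $s+j$. If at most one path leads from $v$ to $W$, then $\pi^1_{s+j}\in W$ with conditional probability at most $2^{-j}$. Hence, with probability at least $z_{s+j}-2^{-j}$, there are two such paths.

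In that case let $u$ be the node at which they separate. If they meet again, modify the second so that it follows the first from there on. With probability at least $N^{-2(j-1)}$, all their nodes before stage $s+j$, other than $u$, draw the arcs of these paths. The preferred arc of $u$ is independent of its own draw, and one of the two arcs at $u$ differs from it. Node $u$ draws that arc with probability at least $1/N$. When all this happens, $\pi^1_{s+j}$ is stable and $\pi_s^1$ is not. Therefore

$$
z_{s+j}-z_s\ge N^{-2j}(z_t-2^{-j}).
$$

Summing over $\lfloor\ell/j\rfloor$ consecutive blocks completes the proof. □

Set

$$
L=3\lceil(\log S)^3\rceil,\qquad M=(\log S)^9,\qquad K_1=\lfloor S^{1/100}\rfloor,\qquad K_0=K_1^{11}.
$$

Divide the first $L\lfloor S/L\rfloor$ stages into *windows* of $L$ consecutive stages. Call stage $s$ a *seed* if $m_v(K_0)>M$ for every node $v$ in it. Since $m_v$ is nondecreasing, a seed satisfies

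$$
g_s(k)\ge M/k\quad\text{for all }k\ge K_0. \tag{11}
$$

**Proposition 3.** *Each window contains a seed with probability $1-o(1)$, uniformly over the windows.*

*Proof.* Let $B$ be the event that the window has no seed. For each of its stages $s$, let $D_s$ be a node minimizing $m_v(K_1)$, chosen by a fixed rule. On $B$ we have $m_{D_s}(K_0)\le M$. Indeed, some node of the stage has this property, and then every other node $v$ of the stage has $m_v(K_1)\ge K_1-M>M$.

*Case 1: at the start of iteration $K_1$, some $D_s$ in the first two thirds of the window has an entry that does not lead to $D_{s+1}$.*

Take the first such $s$, and let $n_j=(\frac1{12}\log K_1)^j$. Suppose that, for some $0\le j\le9$, the node $D_{s+j}$ has at least $n_j$ entries not leading to $D_{s+j+1}$ at the start of iteration $K_1^{j+1}$. This is true for $j=0$.

Call an iteration $k\in[K_1^{j+1},K_1^{j+2})$ a success if:

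- $D_{s+j}$ is in play and draws an entry not leading to $D_{s+j+1}$; and
- $D_{s+j+1}$, which is then out of play, appends a blind entry not leading to $D_{s+j+2}$.

Here we condition only on the draws and replies of earlier iterations and on the current draws in stages before $s+j$. If $D_{s+j}$ is in play, a success has conditional probability at least $n_j/(2k)$. On $B$, these probabilities sum to at least $\frac12n_j(\log K_1-M/K_1)\ge4n_{j+1}$. By (3) with $\eta=\frac12$ and $z=n_{j+1}/2$, there are at least $n_{j+1}$ successes, outside an event of probability $o(1)$.

After ten such steps, $m_{D_{s+10}}(K_0)\ge n_{10}>M$, which is impossible on $B$. So $B$ and Case 1 occur together with probability $o(1)$.

*Case 2: Case 1 fails, and $\pi^1$ meets some $D_s$ in the first third of the window.*

Then $\pi^1$ follows the nodes $D_s$ throughout the middle third, and each of them replies in iteration 1 with the arc it drew. By Proposition 2, this has probability $o(1)$.

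*Case 3: Cases 1 and 2 both fail.*

No $D_s$ in the first third is in play in iteration 1, so the first two tape entries of each lead to $D_{s+1}$. Let $t$ be the first stage of the window. Call a node of stage $t$ *sticky* if the walk from it along the arcs $U_v(1)$ begins with $L/3$ nodes that satisfy $U_v(1)=U_v(2)$. Thus $D_t$ is sticky. A fixed node is sticky with probability at most $2^{-L/3}$, but $D_t$ is chosen adaptively, so we count the ways in which it can arise.

On $B$, the node $D_t$ is first in play in some iteration $l\le M$. Its first $l$ tape entries are equal, so (6) forces $l\le l_0:=\lceil C\log S\rceil$.

A *script* gives one instruction for each stage before a given stage. An instruction is either "take arc number $i$" (or the last arc, if there are fewer than $i$) or "at the current node $v$, take $U_v(I_v(j))$", where $i\le N$ and $j\le l_0$. We claim that a node in play in iteration $l\le l_0$ is reached from the source by a script made of at most $2l$ runs of identical instructions.

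This is clear for $l=1$. If a node is first in play in iteration $l>1$, let $v$ be the last node before it on $\pi^l$ that had been in play earlier. Follow a script for $v$, then one numbered arc, and then the instruction with $j=l$. The last instruction is correct because the remaining nodes have entirely blind histories. The claim follows by induction.

There are at most $(S(N+l_0))^{2l_0}=\exp(O(\log^2S))$ scripts with at most $2l_0$ runs ending at stage $t$. The endpoint of a fixed script depends only on variables in stages before $t$, so it is sticky with probability at most $2^{-L/3}$. A union bound shows that $B$ and Case 3 occur together with probability $o(1)$. □

Markov's inequality now gives the following.

**Corollary 1.** *W.h.p., all but an $o(1)$ fraction of the windows contain a seed.*

## 3. Lower Bounds for Every Instance

We now work on the event where the conclusions of Proposition 1 and Corollary 1 hold. On this event, the proofs of Propositions 4 and 5 are deterministic.

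### 3.1. Two or More Actions

**Proposition 4.** *Let $d\ge2$ and $K=2K_0$. W.h.p., for all $K\le k\le e^{\sqrt S}$,*

$$
\sum_{s=1}^S\big(1-x_s^\star(k)\big)\ge(1-o(1))\,\frac{S}{4\,(S^{1/8}+\log k)}.
$$

*Proof.* We use (4) and (5) with $\theta$ replaced by $\frac12$. Let $b=M/(2K)$, and note that

$$
bL^3=o(1),\qquad 2L/b\le S^{1/8},\qquad \nu_K/\sqrt b=o(1/L). \tag{12}
$$

*A lower solution.* Choose one seed in each window that has one. Let $\psi_s(K)=b$ at the chosen seeds and $\psi_s(K)=0$ at all other integers $s$. Let $a_K=1$ and $\delta_K=0$. For $k\ge K$ define

$$
\varphi_s(k)=\sum_{j\ge1}2^{-j}\psi_{s-j}(k),\qquad \beta_k=a_k\max_s\psi_s(k),\qquad \zeta_k=C\nu_k\sqrt b,
$$

$$
\psi_s(k+1)=\frac{k\psi_s(k)+(1-\beta_k)\varphi_s(k)}{k+1-\beta_k},\qquad a_{k+1}=a_k\frac{k+1-\beta_k}{k+1},\qquad \delta_{k+1}=\delta_k+\frac{2\zeta_k}{(k+1)a_{k+1}}.
$$

Then $\psi_s(k)\le b$ and $\beta_k\le b$ throughout. We claim that

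$$
h_s(k)\ge a_k(\psi_s(k)-\delta_k)\quad\text{for }1\le s\le S,\ k\ge K. \tag{13}
$$

For $k=K$ this follows from (11). Assume it for $k$. If $g_s(k)\ge u$ and $h_s(k)\ge u'$ for real numbers $u,u'\le\beta_k$, then (4) and (2), applied to their positive parts, give

$$
g_{s+1}(k)\ge\tfrac12\big(u+(1-\beta_k)u'\big)-\zeta_k .
$$

Since $\varphi_1=0$ and $\varphi_{s+1}=\frac12(\varphi_s+\psi_s)$, induction on $s$ yields

$$
g_s(k)\ge a_k(1-\beta_k)(\varphi_s(k)-\delta_k)-2\zeta_k .
$$

Substituting this into $h_s(k+1)=(kh_s(k)+g_s(k))/(k+1)$ proves (13) for $k+1$.

*Its size.* Let $t_k=\sum_{l=K}^{k-1}1/l\le\log k$. By construction, $\psi_s(k)=b\sum_i\Pr(i+Z_k=s)$, where $i$ runs over the chosen seeds and $Z$ is an auxiliary random walk with $Z_K=0$. At step $l$ the walk jumps with probability $(1-\beta_l)/(l+1-\beta_l)\in[\frac1{2l},\frac1l]$. A jump has size $j\ge1$ with probability $2^{-j}$.

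If $t_k\ge L^3$, there are at least $L^3/4$ jumps, except with probability at most $e^{-L^3/16}$. The sum of $n$ jumps is negative binomial, so it is unimodal with largest mass $O(n^{-1/2})$. Therefore

$$
\sum_z|\Pr(Z_k=z)-\Pr(Z_k=z+1)|=O(L^{-3/2}).
$$

Each term $\Pr(Z_k=s-i)$ is at most its average over the window of $i$ plus its total variation over that window. Hence $\max_s\psi_s(k)\le(1+o(1))b/L$ whenever $t_k\ge L^3$.

We have $1/a_{k+1}-1/a_k\le\max_s\psi_s(k)/k$. Together with (12), this gives

$$
1/a_k\le1+t_k\qquad\text{and}\qquad 1/a_k\le2+(1+o(1))\frac bL\log k.
$$

The first bound implies $\sup_k\delta_k=O(\nu_K\sqrt b)=o(b/L)$. Moreover $\mathrm EZ_k\le2\sqrt S$, so Corollary 1 gives $\sum_{s<S}\psi_s(k)\ge(1-o(1))bS/L$. By (13),

$$
\frac1S\sum_{s<S}h_s(k)\ge\frac{1-o(1)}{2L/b+\log k}.
$$

By (12), $\nu_k^2$ is negligible compared with the right side, uniformly in $k\ge K$. Averaging (5) over $s$ completes the proof. □

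### 3.2. Three or More Actions

For $d\ge3$, the map $u\mapsto\theta(2u-u^2)$ has the positive fixed point $g^\star=2-1/\theta$, and

$$
1-\theta^2g^\star=q_d. \tag{14}
$$

We show that blind entries reach this level in almost all stages ahead of a slowly moving front. We refer to $\log k$ as *log-time*.

**Proposition 5.** *Let $d\ge3$ and $\varepsilon>0$. W.h.p., for every $k$ with $\log k\ge(\log S)^4$, the inequality $h_s(k)\ge g^\star-2\varepsilon$ holds for all but at most $(\log k)/c_d+\varepsilon S$ of the stages $s<S$.*

*Proof.* We may assume that $\varepsilon<g^\star/2$. Choose $\alpha\in(0,\alpha^\star)$ so that

$$
\sigma=\Psi'(\alpha)=\frac1{(1-\alpha)(2-\alpha)}
$$

satisfies $c_d/\sigma\le1+\varepsilon/2$. Then choose $\eta\in(0,\varepsilon)$ with $\Psi(\alpha)-\alpha\sigma+2\log(1-\eta)>0$. Put $\theta'=(1-\eta)^2\theta$.

*Amplification over a block of stages.* We claim that there are constants $J$ and $C_1$, with $\sigma J\ge1$, for which the following holds when $S$ is large.

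> Let $y\ge\log K_0$, $s+J\le S$ and $C_1\nu_{e^y}^2\le\rho\le\rho_1:=\eta2^{-J}$. If $g_s\ge\rho$ at log-times in $[y,y+1]$, then $g_{s+J}\ge2\rho$ at log-times in $[y+\sigma J-1,\ y+\sigma J+2]$.

Suppose $g_s\ge u$ for a function $u$ with $0\le u\le\eta$. Then (4) and (2) give $g_{s+1}\ge\theta'(1+A)u-C\nu_k^2/\eta$. Start from $u=\rho\chi$, where $\chi$ is the indicator of $[e^y,e^{y+1}]$. Iterate $J$ times, each time taking the positive part and keeping the value 0 for $k<e^y$. The operator $1+A$ has norm at most 2, so the iterates never exceed $\eta$. For $k\ge e^y$ we obtain

$$
g_{s+J}\ge\rho\,\theta'^J(1+A)^J\chi-C_1\nu_{e^y}^2,\qquad C_1=2^JC/\eta. \tag{15}
$$

In log-time, $A$ is a Riemann sum for convolution with the standard exponential density. Thus, for fixed $j\ge1$ and uniformly for $t$ in compact subsets of $[1,\infty)$,

$$
(A^j\chi)(e^{y+t})\longrightarrow\int_{t-1}^t\frac{z^{j-1}e^{-z}}{(j-1)!}\,dz\qquad(y\to\infty).
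$$

In the binomial expansion of (15), keep only the term $j=\lfloor\omega J\rfloor$, where $\omega=1/(2-\alpha)$. For $z=\sigma J+O(1)$, Stirling's formula shows that, as $J\to\infty$,

$$
\frac1J\log\left[\theta^J\binom Jj\frac{z^{j-1}e^{-z}}{(j-1)!}\right]\longrightarrow\log\theta-\omega\log\omega-(1-\omega)\log(1-\omega)+\omega\log\frac\sigma\omega+\omega-\sigma .
$$

The limit equals $\Psi(\alpha)-\alpha\sigma$. By the choice of $\eta$, we can therefore fix $J$ so that, for large $S$, the first term of (15) is at least $3\rho$ on the required interval. This proves the claim.

*Growth from a seed.* By (11), a seed $i$ has $g_i\ge\rho_0:=M/(eK_0)$ on $[K_0,eK_0]$, and $\rho_0/\nu_{K_0}^2\to\infty$. Apply the claim repeatedly, to every unit subinterval of the interval already obtained. For $n\ge\log S$ we have $2^n\rho_0\ge\rho_1$. Hence, provided $i+nJ\le S$,

$$
g_{i+nJ}\ge\rho_1\quad\text{at log-times within }n\text{ of }\log K_0+n\sigma J. \tag{16}
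$$

*Saturation.* Since $\theta(2u-u^2)-u=\theta u(g^\star-u)$, there is $\gamma\in(0,\varepsilon)$ such that $\theta(2u-u^2)\ge u+3\gamma$ for $u\in[\rho_1,g^\star-\varepsilon]$. Let $R=\log(2/\gamma)$.

Suppose that $g_t\ge u$ at log-times in $[y,\tau]$, where $u$ is in this range and $y\ge\log K_0$. Then $h_t\ge u-\gamma$ on $[y+R,\tau]$, and (4) gives $g_{t+1}\ge u+\gamma$ there. Starting from $\rho_1$, the level $g^\star-\varepsilon$ is therefore reached within $J'=\lceil1/\gamma\rceil$ stages and is maintained afterwards. Each stage shortens the interval by $R$.

*Conclusion.* Let $\tau=\log k$. We may assume $\tau\le c_dS$, since otherwise there is nothing to prove. By Corollary 1, all but $o(S)$ of the stages $s\in(\tau/\sigma,S)$ have a seed $i$ within distance $L$ of $s-\tau/\sigma$. For such $s$, choose $n$ with $J'\le s-i-nJ<J'+J$.

Then $n\sigma J=\tau+O(L)$, and $n/L\to\infty$ because $\tau\ge(\log S)^4$. So (16) holds on $[\tau-L,\tau]$. Saturation over the boundedly many remaining stages gives $h_s(k)\ge g^\star-2\varepsilon$. The number of excluded stages is at most $\tau/\sigma+o(S)\le\tau/c_d+\varepsilon S$. □

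**Theorem 1.** *Fix $3\le d\le N$ and $\varepsilon>0$. On every $(d,N,S)$-branching network, the following holds w.h.p. for all $k\ge\exp((\log S)^4)$ simultaneously. In all but at most $(\log k)/c_d+\varepsilon S$ of the first $S$ stages, every arc $(v,w)$ leaving the stage satisfies $x_{vw}(k)\le q_d+\varepsilon$ and has frequency at most $q_d+\varepsilon$ in the history of $v$.*

*Proof.* The bound on $x_{vw}(k)$ follows from Proposition 5 (with a smaller $\varepsilon$), (5) and (14). For inspected nodes, $x_{vw}(k)$ is the frequency. The history of an uninspected node is an initial segment of its tape. At most $N^{S+1}$ arcs leave the first $S$ stages. Hoeffding's inequality and a union bound therefore show that, w.h.p., all tape segments of the lengths considered have frequencies at most $1/d+\varepsilon\le q_d+\varepsilon$. □

This also limits the quality of the paths that the algorithm sees. A *policy* selects one arc at each node.

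**Corollary 2.** *Fix $3\le d\le N$ and $\varepsilon>0$. There is $\delta>0$ such that, on every $(d,N,S)$-branching network and for any fixed policy, the following holds w.h.p. No path examined in an iteration $k\in[\exp((\log S)^4),e^{\delta S}]$ follows the policy in more than $(q_d+\varepsilon)S$ of the first $S$ stages.*

*Proof.* Apply Theorem 1 with $\varepsilon/4$, and take $\delta\le\varepsilon c_d/4$. Within the first $S$ stages, an examined path is specified by the stage at which it may deviate and the number of the arc taken there. This gives at most $NS$ possibilities. Fix one, condition on $\mathcal F_k$, and reveal the draws stage by stage. Outside at most $\varepsilon S/2+1$ stages, the policy is followed with conditional probability at most $q_d+\varepsilon/4$. By the Azuma–Hoeffding inequality, the stated count is exceeded with probability at most $e^{-\varepsilon^2S/10}$ for large $S$. A union bound finishes the proof if $\delta<\varepsilon^2/10$. □

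In particular, suppose that every arc outside an optimal policy has reduced cost at least $\Delta$. Then all these paths exceed the optimal cost by at least $(1-q_d-\varepsilon)\Delta S$.

### 3.3. The Time to Discover the Optimal Path

We can now prove the main result.

**Theorem 2.** *Fix $2\le d\le N$ and $\varepsilon>0$. Uniformly over all $(d,N,S)$-branching networks and all arc costs with a unique optimal path, with probability tending to one as $S\to\infty$,*

$$
X\ge\exp\big((\tfrac12-\varepsilon)\sqrt S\big)\quad\text{if }d\ge2,\qquad\qquad X\ge\exp\big((\kappa_d-\varepsilon)S\big)\quad\text{if }d\ge3.
$$

*Proof.* We may assume that $\varepsilon$ is small. First let $k<K=2K_0$. For $s\le S$, consider the event that $I_{p_s}(k)=1$ and $U_{p_s}(1)\ne(p_s,p_{s+1})$. These events are independent, and each has probability at least $1/(2K)$. If $p$ is examined, at most one of them occurs. Hence

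$$
\Pr(X<K)\le KS\exp\big(-(S-1)/(2K)\big)=o(1).
$$

For larger $k$, conditional independence of the draws gives

$$
\Pr(p\text{ is examined in iteration }k\mid\mathcal F_k)\le\sum_{t=1}^S\ \prod_{s\le S,\ s\ne t}x_s^\star(k). \tag{17}
$$

The right side is $\mathcal F_k$-measurable. So if w.h.p. it is bounded by numbers $\xi_k$ throughout a range of iterations, then $p$ is examined in that range with probability at most $o(1)+\sum_k\xi_k$.

For $K\le k\le\exp((\frac12-\varepsilon)\sqrt S)$, Proposition 4 gives $\sum_s(1-x_s^\star(k))\ge\sqrt S/2$. We may therefore take $\xi_k=S\exp(1-\sqrt S/2)$. These numbers sum to $o(1)$, which proves the first bound.

Now let $d\ge3$. It remains to treat $(\log S)^4\le\log k\le(\kappa_d-\varepsilon)S$. For any small $\varepsilon'>0$, Theorem 1 allows us to take

$$
\xi_k=S\,(q_d+\varepsilon')^{(1-\kappa_d/c_d-\varepsilon')S-1}.
$$

By (1), $(1-\kappa_d/c_d)\log(1/q_d)=\kappa_d$. Hence $\xi_k\le\exp(-(\kappa_d-\varepsilon/2)S)$ when $\varepsilon'$ is small and $S$ is large. The sum is again $o(1)$. □

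## 4. Tightness of the Bounds

### 4.1. An Easiest Network

The *trellis of width $d$* has $d$ nodes in each of the stages $2,\ldots,S+1$, all arcs between consecutive stages, and the target in stage $S+2$. Mark one path $p$. An arc from stage $s$ to stage $s+1$ costs 0 if its head is $p_{s+1}$, and $2^{-s}$ otherwise. Since $\sum_{t=s+1}^S2^{-t}<2^{-s}$, a node in play at stage $s$ always replies with its arc to $p_{s+1}$.

**Theorem 3.** *Fix $d\ge2$ and $\varepsilon>0$. On the trellis of width $d$, w.h.p. the optimal path is drawn within $\exp((\frac12+\varepsilon)\sqrt S)$ iterations if $d=2$, and within $\exp((\kappa_d+\varepsilon)S)$ iterations if $d\ge3$. Hence neither constant in Theorem 2 can be increased, for any $N\ge d$.*

*Proof.* On the trellis, the proof of Proposition 1 can be reversed:

- All out-degrees in the first $S$ stages equal $d$ and all arcs are present, so (6) gives the reverses of (7) and (8).
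- The second inequality in (3), applied to each of the at most $dS$ nodes of these stages, gives the reverse of (9).
- Every entry that is not blind leads to a node of $p$. So the third term of (10) vanishes, $1-r_{p_{s+1}}=g_s-\mu_{p_{s+1}}$, and every non-optimal entry of a node of $p$ is blind.

Thus w.h.p., for all $k$ and all $s<S$,

$$
g_{s+1}\lesssim\theta(g_s+h_s-g_sh_s),\qquad 1-x_{s+1}^\star\lesssim\theta^2h_s. \tag{18}
$$

Also $g_1(k)=1/k$ and $x_1^\star(k)\ge1-1/k$.

Every node is inspected in iteration 1, so for $k\ge2$ the $x_s^\star(k)$ are history frequencies. Let $P(k)=\prod_{s\le S}x_s^\star(k)$ be the conditional probability of drawing $p$. Entries are never deleted, so $P(k)\ge P(T)/e$ for $2\le T\le k\le T(1+1/S)$. Since $\varepsilon$ is arbitrary, it suffices to prove that (18) implies $TP(T)/S\to\infty$, where $T$ is the number of iterations in the statement, rounded down.

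*The case $d=2$.* Assume $\varepsilon\le\frac12$, and let $H(k)=\max_{s\le S}h_s(k)$. By (18),

$$
g_{s+1}\le\tfrac12\big((1-H)g_s+H\big)+C\nu_k .
$$

Induction on $s$ gives $g_s\le(H+2C\nu_k)/(1+H)$. Consequently,

$$
H(k+1)\le H(k)-\frac1{k+1}\left(\frac{H(k)^2}{1+H(k)}-2C\nu_k\right).
$$

Consider $k\ge S^3$, where $\nu_k=o(1/S)$. If $H$ ever falls below $S^{-1/2}$ in this range, it remains below $(1+o(1))S^{-1/2}$. Until then,

$$
\frac1{H(k+1)}-\frac1{H(k)}\ge\frac{1-o(1)}{(1+H(k))(k+1)}.
$$

This first shows that $H=o(1)$ from log-time $S^{1/4}$ on, and then that $H(T)\le(1+o(1))/\log T$. By (18),

$$
P(T)\ge\exp\left(-(1+o(1))\frac S{4\log T}\right)\ge e^{-\sqrt S/2},
$$

as required.

*The case $d\ge3$.* We first treat the stages behind the front. Write $\alpha=\alpha^\star$ and fix $0<\eta<\min(1,\alpha\varepsilon/2)$. For $k\le T$, (18) gives

$$
g_{s+1}\le(1+\eta)\theta(1+A)g_s+CS^2k^{-\alpha}.
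$$

The operator $A$ maps $k^{-\alpha}$ to a function bounded by $k^{-\alpha}/(1-\alpha)$. Hence, by induction, both $g_s(k)$ and $h_s(k)$ are at most

$$
CS^3\big((1+\eta)e^{\Psi(\alpha)}\big)^sk^{-\alpha}.
$$

Since $\Psi(\alpha)=\alpha c_d$, this bound is $o(1)$ for $k=T$ and $s\le\kappa_dS/c_d$. In these stages, $x_s^\star(T)=1-o(1)$ uniformly.

For the stages ahead of the front, let $u_0=1$ and $u_{i+1}=\theta(2u_i-u_i^2)$. This sequence decreases to $g^\star$. For each fixed $i$, we have $g_s(k),h_s(k)\le u_i+o(1)$ uniformly in $i<s\le S$ and $k\ge S^{i+1}$. This follows by induction on $i$: relation (18) gives the bound on $g$, and the iterations not covered contribute at most $1/S$ to the average $h$. By (18) and (14), $x_s^\star(T)\ge q_d-o(1)$ uniformly for $s>\kappa_dS/c_d$.

Combining the two ranges gives

$$
P(T)\ge q_d^{(1-\kappa_d/c_d)S}e^{-o(S)}=e^{-\kappa_dS-o(S)},
$$

and so $TP(T)/S\to\infty$. □

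### 4.2. Numerical Values and the Role of Tie-Breaking

Table 1 evaluates the constants in (1).

| $d$ | $q_d$ | $c_d$ | $\kappa_d$ |
|---|---|---|---|
| 3 | 0.778 | 1.39 | 0.21 |
| 4 | 0.625 | 1.60 | 0.36 |
| 10 | 0.280 | 1.91 | 0.76 |
| 17 | 0.170 | 1.98 | 0.94 |
| $d\to\infty$ | 0 | 2.08 | 2.08 |

**Table 1 Largest action weight ahead of the front, log-time needed per learned stage, and best-case exponent.**

The exponent $\kappa_d$ stays bounded as $d$ grows, whereas sampling paths uniformly has exponent $\log d$. On its easiest problems, SFP therefore gains a great deal over blind search, although it remains exponential. Our results are asymptotic in $S$. They do not conflict with the experiments of Dolinskaya et al. (2014), whose paths had about ten waypoints.

The slow behavior on the trellis is caused by the replies of players that are out of play. Suppose these players appended nothing. Each history would then contain at most one entry not leading to $p$, and a node would draw it on its $j$th visit with probability at most $1/j$. The expected number of non-optimal paths among the first $k$ draws would be at most $dS(1+\log k)$, so $S\log^2S$ iterations would suffice w.h.p.

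The same calculation applies to the unmodified algorithm on a chain of parallel arcs, where every node is always in play. The assumption of distinct heads therefore cannot be dropped from Theorem 2.

## 5. Conclusion and Future Work

Random tie-breaking guarantees that parameter-free SFP eventually finds the optimal path. On long branching networks of bounded out-degree with a unique optimum, it also guarantees that this takes a long time. The best possible discovery time is $\exp((\frac12+o(1))\sqrt S)$ with two actions per state and $\exp((\kappa_d+o(1))S)$ with $d\ge3$ actions.

Two questions remain. Corollary 2 does not cover the first $\exp((\log S)^4)$ iterations, so we have not proved a linear optimality gap for the incumbent itself. It would also be useful to find a parameter-free rule for players out of play that retains the guarantee of discovery on all networks and solves the trellis in polynomial time.

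## References

Anagnostides, I., I. Panageas, N. Patris, T. Sandholm. 2026. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248.

Biggins, J. D. 1976. The first- and last-birth problems for a multitype age-dependent branching process. *Adv. Appl. Probab.* **8**(3) 446–459.

Brandt, F., F. Fischer, P. Harrenstein. 2013. On the rate of convergence of fictitious play. *Theory Comput. Syst.* **53**(1) 41–52.

Brown, G. W. 1951. Iterative solution of games by fictitious play. T. C. Koopmans, ed., *Activity Analysis of Production and Allocation*. Wiley, New York, 374–376.

Daskalakis, C., Q. Pan. 2014. A counter-example to Karlin's strong conjecture for fictitious play. *Proc. 55th IEEE Symposium on Foundations of Computer Science*. 11–20.

Doerr, B., D. Johannsen, C. Winzen. 2012. Multiplicative drift analysis. *Algorithmica* **64**(4) 673–697.

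Dolinskaya, I. S., M. A. Epelman, E. Şişikoğlu, R. L. Smith. 2014. Parameter-free sampled fictitious play for solving deterministic dynamic programming problems. Working Paper 14-04, Department of Industrial Engineering and Management Sciences, Northwestern University.

Epelman, M. A., A. Ghate, R. L. Smith. 2011. Sampled fictitious play for approximate dynamic programming. *Comput. Oper. Res.* **38**(12) 1705–1718.

Hammersley, J. M. 1974. Postulates for subadditive processes. *Ann. Probab.* **2**(4) 652–680.

Kingman, J. F. C. 1975. The first birth problem for an age-dependent branching process. *Ann. Probab.* **3**(5) 790–801.

Lambert, III, T. J., M. A. Epelman, R. L. Smith. 2005. A fictitious play approach to large-scale optimization. *Oper. Res.* **53**(3) 477–489.

Lehre, P. K. 2010. Negative drift in populations. *Parallel Problem Solving from Nature XI*. Springer, 244–253.

Monderer, D., L. S. Shapley. 1996. Fictitious play property for games with identical interests. *J. Econ. Theory* **68**(1) 258–265.

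Nöldeke, G., L. Samuelson. 1993. An evolutionary analysis of backward and forward induction. *Games Econ. Behav.* **5**(3) 425–454.

Panageas, I., N. Patris, S. Skoulakis, V. Cevher. 2023. Exponential lower bounds for fictitious play in potential games. *Advances in Neural Information Processing Systems* **36**.

Robinson, J. 1951. An iterative method of solving a game. *Ann. Math.* **54**(2) 296–301.

Sethi, R. 2000. Stability of equilibria in games with procedurally rational players. *Games Econ. Behav.* **32**(1) 85–104.

Sudholt, D. 2013. A new method for lower bounds on the running time of evolutionary algorithms. *IEEE Trans. Evol. Comput.* **17**(3) 418–435.

Weinberger, H. F. 1982. Long-time behavior of a class of biological models. *SIAM J. Math. Anal.* **13**(3) 353–396.
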